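# Drift of the Null Space Basis Around Closed Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis for the null space of the transpose of a full rank $n\times t$ matrix cannot in general be chosen as a continuous function of the matrix. It can be updated continuously as the matrix moves, but may then fail to return to its initial value when the matrix does. We ask how far this drift can be limited. Let $d=n-t\ge2$, consider paths of matrices with orthonormal columns from a fixed starting matrix, and measure length in the spectral norm. For each $L<2\pi$ there is a continuous update with no drift on closed paths of length at most $L$. If $t\ge d-1$, every continuous method returns *every* orthonormal basis of the initial orientation on some closed path of length $2\pi$. The least possible dimension of its stored state is then exactly $d(d-1)/2$. For $2\le t<d-1$ and any fixed length bound $L\ge2\pi$, the least dimension has order $td$. We also give consequences for reduced Hessian methods.

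## 1. Introduction.

Let $A$ be a full rank $n\times t$ matrix of constraint gradients, and let $d=n-t$. Reduced Hessian algorithms work in the coordinates given by an $n\times d$ matrix $Z$ whose columns span the null space of $A^T$. Coleman and Sorensen (1984) observed that the usual factorizations do not produce $Z$ continuously. Byrd and Schnabel (1986), drawing on theorems of Eckmann, Adams and Whitehead, showed that no function of $A$ does so, unless $d=1$ or $A$ is $4\times1$ or $8\times1$.

One remedy is to let $Z$ depend on earlier matrices. Gill, Murray, Saunders, Stewart and Wright (1985) update the previous factorization, and Rheinboldt (1988) aligns each new basis with a given one. Byrd and Schnabel remark that an updating method may give $Z_k\ne Z_l$ although $A_k=A_l$. This matters when a matrix computed in the first basis is used in the second. There is great freedom in designing an update, so it is natural to ask:

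> **Question 1:** Can a continuous updating method be designed so that, whenever $A$ returns to its initial value, $Z$ returns close to its initial value? Failing that, can it exclude even one basis of the initial orientation?

For particular methods this is a question about holonomy. For example, the least change update approximates parallel transport, and the shortest loops with a given holonomy are the subject of Montgomery (1990). When $t=1$, confining the drift to a subgroup is the problem of $G$-structures on spheres (Leonard (1971), Čadek and Crabb (2006)). For a general method, however, the drifts need not form a group. To answer Question 1 one must show that a certain map into $SO(d)$ cannot be deformed so as to miss a point.

The closest results we know are those of Samelson (1954) and Klyachko and Thom (2017), who prove this for commutator maps into $SU(2)$ and into $SU(p)$, $p$ prime. Klyachko and Thom show that the top cohomology class has nonzero pullback. Our map is zero on reduced mod 2 cohomology, and we use secondary classes instead. Our paths come from the intrinsic join of James (1958), which Bott (1960) and Husseini (1963) related to commutators. The covering argument we apply to them is of Lusternik–Schnirelmann type, with weights in the spirit of Fadell and Husseini (1992).

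In Section 2 we show, for $d\ge2$, that the answer to the first part of Question 1 is "no" when $t\ge2$ or $d$ is even, and that the answer to the second is "no" when $t\ge d-1$. In both cases the drift becomes unavoidable exactly at length $2\pi$. Section 3 treats the information that a continuous method must store, and the transport of reduced Hessians.

## 2. The possibility of limiting the drift.

Let $V(n,t)$ be the set of $n\times t$ matrices with orthonormal columns. We assume $t\ge1$ and $d=n-t\ge2$, and use the Euclidean vector norm and the spectral matrix norm. Fix $\bar A\in V(n,t)$. Let $\mathcal P_L$ be the set of paths $\gamma:[0,1]\to V(n,t)$ with $\gamma(0)=\bar A$ and Lipschitz constant at most $L$, with the topology of uniform convergence. Up to parametrization these are the paths of length at most $L$. The space $\mathcal P_L$ is compact, and the initial segments $\gamma^\tau(\sigma)=\gamma(\tau\sigma)$ contract it to the constant path. Let $\mathcal C_L\subset\mathcal P_L$ consist of the closed paths.

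A *method* on $\mathcal P_L$ is a function $z$ with the following properties.

**Properties of a continuous null space basis method.**

1. $z(\gamma)\in V(n,d)$ is defined for all $\gamma\in\mathcal P_L$.
2. $\gamma(1)^Tz(\gamma)=0$.
3. $z$ is continuous.

This covers every recurrence

$$w_{k+1}=f_k(w_k,A_k,A_{k+1}),\qquad Z_k=z_k(w_k,A_k),\tag{2.1}$$

with a fixed initial state $w_0$, whose functions are continuous and produce null space bases whenever the steps $\|A_{k+1}-A_k\|$ are below some $\delta>0$. One runs it on $A_k=\gamma(k/N)$ for a fixed $N>L/\delta$ and orthonormalizes $Z_N$. Testing only on matrices with orthonormal columns makes our lower bounds stronger.

Let $\bar Z$ be the value of $z$ on the constant path. The *drift* on $\gamma\in\mathcal C_L$ is the matrix $R(\gamma)$ defined by

$$z(\gamma)=\bar Z R(\gamma).$$

Since the orthogonal matrix $[\gamma(\tau),\,z(\gamma^\tau)]$ is continuous in $\tau$, we have $R(\gamma)\in SO(d)$.

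**Theorem 2.1.** *Let $z$ be a method on $\mathcal P_L$, where $L\ge2\pi$ and $d\ge 2$.*

*(a) If $t\ge d-1$, every element of $SO(d)$ is the drift on some $\gamma\in\mathcal C_{2\pi}$.*

*(b) If $t\ge2$ or $d$ is even, the drift on some $\gamma\in\mathcal C_{2\pi}$ has the eigenvalue $-1$, so that $\|z(\gamma)-\bar Z\|=2$.*

Only a simple family of paths is needed. Let $r=\min\{t,d-1\}$, let $\bar A_1$ consist of the first $r$ columns of $\bar A$, and let $h_0$ consist of the first $r$ columns of $I_d$. For

$$(g,h)\in X=O(r)\times V(d,r),$$

let $\gamma_{g,h}$ keep the last $t-r$ columns fixed and move the first $r$ around the quadrilateral

$$\bar A_1\ \to\ \bar Zh_0\ \to\ \bar A_1g\ \to\ \bar Zh\ \to\ \bar A_1 .\tag{2.2}$$

Consecutive vertices $B,B'$ satisfy $B^TB'=0$. We join them by the arc $B\cos\theta+B'\sin\theta$, $0\le\theta\le\pi/2$, which has length $\pi/2$. Traversed at constant speed, $\gamma_{g,h}$ lies in $\mathcal C_{2\pi}$.

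Let $E$ be the set of even integers $m$ with $d\le m\le d+r-1$. Write $\operatorname{odd}(m)$ for the largest odd divisor of $m$, and put

$$\omega_m=m-\operatorname{odd}(m),\qquad \mu=\sum_{m\in E}\omega_m .$$

Since $\omega_m\ge m/2$, we have $\mu\ge\lfloor r/2\rfloor d/2$. Note also that $\omega_m=m/2+m/4+\dots+\operatorname{odd}(m)$, and that repeated doubling takes each of $1,\dots,d-1$ into the interval $[d,2d-2]$ exactly once. Hence

$$\mu=1+2+\dots+(d-1)=\dim SO(d)\qquad\text{if } t\ge d-1.\tag{2.3}$$

Theorem 2.1 follows from a stronger statement.

**Theorem 2.2.** *For any method on $\mathcal P_L$, where $L\ge2\pi$ and $d\ge2$, the map $R:X\to SO(d)$, $(g,h)\mapsto R(\gamma_{g,h})$, is not homotopic to a map that factors through a finite polyhedron of dimension less than $\mu$.*

**Proof of Theorem 2.1.** Suppose $R$ misses a point. Triangulate $SO(d)$ with that point interior to a top-dimensional simplex. The complement of the point in this closed connected manifold deforms into the skeleton of codimension one. When $t\ge d-1$ this contradicts Theorem 2.2 and (2.3).

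Under the hypothesis of (b), $E$ is nonempty and $\mu>0$. If $-1$ were never an eigenvalue, the principal logarithm would give a homotopy $\exp(\tau\log R)$ from a constant map to $R$. This again contradicts Theorem 2.2. ∎

We prove Theorem 2.2 in three lemmas. Choose coordinates in which $[\bar A,\bar Z]=I$. The fixed columns of $\gamma_{g,h}$ are coordinate vectors, and all the moving columns and computed bases are orthogonal to them. Deleting these coordinates, we may assume $t=r$ and $n=d+r$. The method gives a continuous map

$$Q:X\times[0,1]\to SO(n),\qquad Q(x,\tau)=[\gamma_x(\tau),\,z(\gamma_x^\tau)],$$

with $Q(x,0)=I$ and $Q(x,1)=\operatorname{diag}(I_r,R(x))$.

All cohomology has coefficients in $\mathbb Z/2$. We use the following classical description (Borel (1953), Steenrod and Epstein (1962, Chapter IV)). The group $\tilde H^m(V(p,p-m))$ has exactly one nonzero element. For $p-r\le m\le p-1$, let $\xi_m\in H^m(V(p,r))$ be its pullback under the map that keeps the first $p-m$ columns. The products of distinct $\xi_m$ form a basis of $H^*(V(p,r))$, and

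$$\xi_m^2=\xi_{2m}\ \text{ if }2m<p,\qquad \xi_m^2=0\ \text{ otherwise.}\tag{2.4}$$

On $V(p,p)=O(p)$ we take $\xi_0$ to be the indicator function of determinant $-1$. We identify $SO(n)$ with $V(n,n-1)$.

The map $(x,\tau)\mapsto\gamma_x(\tau)$ sends $X\times\{0,1\}$ to $\bar A$. For $d\le m\le n-1$ it therefore pulls $\xi_m$ back to a class

$$\eta_m\in H^m(X\times[0,1],\,X\times\{0,1\})\cong H^{m-1}(X).$$

These classes do not depend on the method.

**Lemma 2.3.** *We have $\eta_m=\sum\xi_i\times\xi_j$, summed over $i+j=m-1$ with $0\le i\le r-1$ and $d-r\le j\le d-1$.*

**Proof.** We use relative Euler classes (see Kervaire (1957)). Let $f:Y\to V(p,r)$ be a map from a finite polyhedron, and let $CY$ be the cone on $Y$. Let $\lambda$ be the tautological line bundle on $\mathbb RP^{r-1}$ and $u=w_1(\lambda)$. Over $CY\times\mathbb RP^{r-1}$ the bundle $\operatorname{Hom}(\lambda,\mathbb R^p)$ has the section $(\rho y,\ell)\mapsto\rho f(y)|_\ell$, which is nonzero where the cone coordinate $\rho$ is $1$. Its relative mod 2 Euler class is

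$$e(f)=\sum_{m=p-r}^{p-1}\delta(f^*\xi_m)\times u^{p-1-m},\tag{2.5}$$

where $\delta:\tilde H^m(Y)\cong H^{m+1}(CY,Y)$.

To check (2.5), restrict to lines in the span of the first $p-m$ coordinates. By naturality it then suffices to show, for every $r$, that the coefficient of $u^{r-1}$ is nonzero when $f$ is the identity of $V(p,r)$. Restrict further to the sphere of frames $(e_1,\dots,e_{r-1},v)$. Letting $v$ range over the unit ball of $\operatorname{span}(e_r,\dots,e_p)$ extends the boundary section with a single transverse zero, at $v=0$, $\ell=\mathbb Re_r$. This proves (2.5).

Now let $J$ be the join of $O(r)$ and $V(d,r)$, and define $f:J\to V(n,r)$ by

$$f(g,h,\theta)=\begin{pmatrix}g\cos\theta\\ h\sin\theta\end{pmatrix}.$$

The pair $(CJ,J)$ is the product of the cone pairs of the two factors, and the section for $f$ is the direct sum of the sections for their identity maps. Euler classes multiply, so (2.5) gives

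$$\delta(f^*\xi_m)=\sum_{i+j=m-1}\delta\xi_i\times\delta\xi_j .$$

Equivalently, $f^*\xi_m$ is the Mayer–Vietoris coboundary of $\sum\xi_i\times\xi_j$ from the middle level $\theta=\pi/4$ of $J$, which is a copy of $X$.

The quadrilateral (2.2) is the image under $f$ of a loop in $J$ that crosses this level four times, at $(I,h_0)$, $(g,h_0)$, $(g,h)$ and $(I,h)$. Thus $\eta_m$ is the sum of the pullbacks of $\sum\xi_i\times\xi_j$ under these four maps $X\to X$. Each $\xi_i$ vanishes at $I$ and each $\xi_j$ vanishes at $h_0$, so only the third map contributes. ∎

**Lemma 2.4.** $\prod_{m\in E}\eta_m\ne0$.

**Proof.** We may assume $q=|E|\ge1$. The elements of $E$ are

$$m_l=d+r-1-\epsilon-2l,\qquad 0\le l<q,$$

for some $\epsilon\in\{0,1\}$. Since $m_{q-1}\ge d$, we have $q+\epsilon\le2q-1+\epsilon\le r$. Therefore the indices

$$i_l=r-1-l,\qquad j_l=d-1-\epsilon-l$$

lie in the ranges of Lemma 2.3, and $i_l+j_l=m_l-1$. We compute the coefficient of the basis element $\prod_l\xi_{i_l}\times\prod_l\xi_{j_l}$ in the product.

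Each term of the expansion has $q$ generators on either side of the cross product. If a generator is repeated on one side, (2.4) reduces that side to zero or to a product of fewer than $q$ distinct generators. A contributing term must therefore use each $i_l$ and each $j_l$ exactly once.

The only pair of these indices with sum $m_0-1$ is the largest pair $(i_0,j_0)$, so $\eta_{m_0}$ must supply it. For the same reason $\eta_{m_1}$ must supply the largest remaining pair, and so on. The coefficient is $1$. ∎

**Lemma 2.5.** *Let $m\in E$ and let $U\subset X$ be open. If $R|_U$ is homotopic to a map that factors through a finite polyhedron of dimension less than $\omega_m$, then $\eta_m|_U=0$.*

**Proof.** Assume $U$ is nonempty. Let $R|_U\simeq\phi\circ\psi$, where $\psi:U\to Y$, $\phi:Y\to SO(d)$ and $\dim Y<\omega_m$. Form the mapping cone $K$ from $U\times[0,2]$ and $Y$ by collapsing $U\times\{0\}$ and identifying $(x,2)$ with $\psi(x)$. The subspace $K_1=(U\times[1,2])\cup Y$ deformation retracts to $Y$.

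Define $F:K\to SO(n)$ to be $Q$ on $U\times[0,1]$. On $K_1$ let it be $\operatorname{diag}(I_r,\cdot)$ applied to the given homotopy and to $\phi$. The first $r$ columns of $F$ form a map $(K,K_1)\to(V(n,r),\bar A)$. This map pulls $\xi_m$ back to

$$\eta_m|_U\in H^{m-1}(U)\cong H^m(K,K_1),$$

and the image of that class in $H^m(K)$ is $F^*\xi_m$. Since $\dim Y<\omega_m\le m-1$, we have $H^{m-1}(K_1)=0$. Hence $H^m(K,K_1)\to H^m(K)$ is injective, and it suffices to prove $F^*\xi_m=0$.

Write $m=2^aj$ with $j$ odd and $a\ge1$. In $H^*(SO(n))$, relation (2.4) gives

$$\xi_m=\xi_j\cdot\xi_j^{\,2^a-1}.$$

The pullback of the first factor has positive degree, so it vanishes on the contractible open set $K\setminus Y$. The pullback of the second has degree $\omega_m>\dim Y$, so it vanishes on the complement of the cone point, which deformation retracts to $Y$. These two open sets cover $K$. Therefore the product $F^*\xi_m$ is zero. ∎

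**Proof of Theorem 2.2.** Suppose $R\simeq\phi\circ\psi$ with $\psi:X\to Y$ and $\dim Y<\mu$. Partition $\{0,1,\dots,\dim Y\}$ into sets $D_m$, $m\in E$, with $|D_m|\le\omega_m$. In the barycentric subdivision of $Y$, let $Y_m$ be the full subcomplex spanned by the barycenters of the simplices whose dimensions lie in $D_m$. The vertices of any simplex of the subdivision come from different dimensions, so $\dim Y_m<\omega_m$.

Let $Y_m'$ be the union of the open stars of the vertices of $Y_m$. These open sets cover $Y$, and $Y_m'$ deformation retracts to $Y_m$. By Lemma 2.5, $\eta_m$ vanishes on $\psi^{-1}(Y_m')$. Since these sets cover $X$, we obtain $\prod_{m\in E}\eta_m=0$, contrary to Lemma 2.4. ∎

The next theorem shows that the length $2\pi$ cannot be reduced. It also shows that, at this length, Theorem 2.1(a) requires $t$ to be at least proportional to $d$. Write $P(A)=I-AA^T$ and $\operatorname{orth}(B)=B(B^TB)^{-1/2}$. The least change update is

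$$Z_{k+1}=\operatorname{orth}\big(P(A_{k+1})Z_k\big).\tag{2.6}$$

**Theorem 2.6.** *(a) For each $L<2\pi$ there is a recurrence (2.1), with state $w_k=Z_k$, whose drift is $I$ on all of $\mathcal C_L$.*

*(b) For each $L$ there is a method on $\mathcal P_L$ with $\operatorname{rank}(R(\gamma)-I)\le2Lt/\pi$ on all of $\mathcal C_L$. In particular it omits some element of $SO(d)$ if $2Lt/\pi<d-1$.*

**Proof.** In both parts we start from any orthonormal null space basis $Z_0=\bar Z$.

(a) Let $\Omega$ be the open set of $A\in V(n,t)$ for which $C=I+A^T\bar A$ is nonsingular. On $\Omega$ we use the standard basis obtained from the Cayley transform,

$$Z_*(A)=\bar Z-(A+\bar A)C^{-1}A^T\bar Z .$$

The identities $A^T(A+\bar A)=C$ and $(A+\bar A)^T(A+\bar A)=C+C^T$ give $A^TZ_*=0$ and $Z_*^TZ_*=I$. Also $Z_*(\bar A)=\bar Z$.

If $A\notin\Omega$, then $Ay=-\bar Ay$ for some unit vector $y$. For a closed path $\gamma$ through such an $A$, the closed spherical curve $\gamma(\cdot)y$ contains antipodal points and has length at least $2\pi$. Hence the compact set $S=\{\gamma(\tau):\gamma\in\mathcal C_L,\ 0\le\tau\le1\}$ lies in $\Omega$.

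Choose a continuous $\chi:V(n,t)\to[0,1]$ that equals $1$ on $S$ and has compact support in $\Omega$. With $\alpha_k=\chi(A_k)\chi(A_{k+1})$, set

$$Z_{k+1}=\operatorname{orth}\Big(\big[(1-\alpha_k)P(A_{k+1})+\alpha_kZ_*(A_{k+1})Z_*(A_k)^T\big]Z_k\Big),$$

omitting the second term when $\alpha_k=0$. The bracket is uniformly continuous in $(A_k,A_{k+1})$ and equals $P(A_k)$ when $A_{k+1}=A_k$. Thus the update is defined and continuous for all steps below some $\delta>0$. While the $A_k$ remain in $S$ it gives $Z_k=Z_*(A_k)$, so there is no drift on $\mathcal C_L$.

(b) Let $N=\lfloor2L/\pi\rfloor+1$ and apply (2.6) to $A_k=\gamma(k/N)$. If $P(A_{k+1})Z_kv=0$ for a unit vector $v$, then $Z_kv=A_{k+1}y$ for a unit vector $y$, and so $A_{k+1}y$ is orthogonal to $A_ky$. This is impossible because $L/N<\pi/2$. Thus the method is well defined.

Let $\gamma$ be closed, and let $\bar Zv$ be orthogonal to the columns of $A_1,\dots,A_{N-1}$. It is also orthogonal to those of $A_N=\bar A$. If $Z_kv=\bar Zv$, then $B=P(A_{k+1})Z_k$ satisfies $Bv=\bar Zv$ and $B^TBv=v$, so $Z_{k+1}v=\bar Zv$. By induction $R(\gamma)v=v$. Such $v$ form a subspace of codimension at most $(N-1)t\le2Lt/\pi$. Finally, $SO(d)$ contains matrices with $\operatorname{rank}(R-I)\ge d-1$. ∎

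The hypothesis $t\ge d-1$ cannot be uniformly weakened to $t\ge d-2$, even for longer paths. For $(n,t)=(4,1)$ and $(8,3)$ there is a continuous unit null vector depending only on $A$ (Byrd and Schnabel (1986, Theorem 2.1)). Vector bundles over the compact contractible space $\mathcal P_L$ are trivial, so this vector can be completed to a method, whose drift then fixes $e_1$. We have not determined, for general $d$, the least $t$ for which the conclusion of Theorem 2.1(a) holds.

In optimization the matrices are not arbitrary, which raises a further question.

> **Question 2:** Can the drift always be limited if $A=A(x)$ is the matrix of gradients of given constraints, and the method may use the path of $x$?

The answer is again "no". Given $d\ge2$, choose $t\ge d-1$ and $n=t+d$. Take the variables $x=(B,y)\in\mathbb R^{n\times t}\times\mathbb R^n$ and the quadratic constraints $c(x)=(B-\bar A,\;B^Ty)$. Where $B$ has full rank the Jacobian has full rank, and its null space is $\{(0,v):B^Tv=0\}$, of dimension $d$. On the paths $x(\tau)=(\gamma(\tau),0)$, any continuous rule for the basis is a method in our sense, and Theorem 2.1 applies.

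## 3. The cost of updating the basis in optimization algorithms.

Update (2.6) stores the whole previous basis. One might hope to compute $Z$ from the current matrix and a few stored parameters.

Say that a method has *state dimension at most $\nu$* if its drift can be written as $R=\phi\circ\psi$, with continuous maps $\psi:\mathcal C_L\to W$ and $\phi:W\to SO(d)$, where $W$ is a metric space of covering dimension at most $\nu$. A recurrence (2.1) that stores $\nu$ real numbers has this property, with $\psi(\gamma)=w_N$ and $W$ the image of $\psi$. No charge is made for the current matrix or the iteration count.

**Theorem 3.1.** *Let $d\ge2$, and let $\nu^*$ be the least state dimension of a method on $\mathcal P_L$. If $L<2\pi$ then $\nu^*=0$. If $L\ge2\pi$ then $\nu^*\ge\mu$, and*

$$\nu^*=\frac{d(d-1)}2\quad\text{for } t\ge d-1,\qquad\qquad \frac{td}{6}\le\nu^*\le\frac{2L}{\pi}\,td\quad\text{for } 2\le t<d-1 .$$

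**Proof.** The first assertion follows from Theorem 2.6(a). Let $L\ge2\pi$ and $R=\phi\circ\psi$. We may replace $W$ by the compact image of $\psi$. Choose a finite open cover $\{W_i\}$ in which no point belongs to more than $\nu+1$ sets, and points $p_i\in W_i$, such that $\|\phi(w)-\phi(p_i)\|<1$ on $W_i$. The nerve $Y$ of the cover has dimension at most $\nu$.

Send vertex $i$ of $Y$ to $\phi(p_i)$ and extend affinely. On each simplex the values are at distance less than $1$ from $\phi(w)$, for any $w$ in the corresponding intersection. They are therefore nonsingular with positive determinant, and applying $\operatorname{orth}$ gives a map $Y\to SO(d)$.

A partition of unity gives a map $W\to Y$. Linear interpolation followed by $\operatorname{orth}$ shows that the composite $W\to Y\to SO(d)$ is homotopic to $\phi$. By Theorem 2.2, $\nu\ge\mu$. The stated lower bounds follow from (2.3) and from $\lfloor t/2\rfloor\ge t/3$ for $t\ge2$.

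For the upper bounds take $\psi=R$. Its image lies in $SO(d)$, of dimension $d(d-1)/2$. For the method of Theorem 2.6(b), each drift is a product of at most $2Lt/\pi$ reflections. These products form a semialgebraic set of dimension at most $2Ltd/\pi$. ∎

Thus when $t\ge d-1$ and $L\ge2\pi$, no continuous method has smaller state dimension than one that stores the entire orthonormal basis. The same is true of partial bases.

**Corollary 3.2.** *Let $t\ge d-1$, $L\ge2\pi$ and $1\le s<d$. A continuous function on $\mathcal P_L$ that gives $s$ orthonormal null vectors of $\gamma(1)^T$ returns every orthonormal $s$-frame in the null space of $\bar A^T$ on some $\gamma\in\mathcal C_{2\pi}$. Its state dimension, defined in the same way, is at least $\dim V(d,s)=sd-s(s+1)/2$.*

**Proof.** Since vector bundles over $\mathcal P_L$ are trivial, the function can be completed to a method. The partial drift is then $R$ followed by the bundle projection $SO(d)\to V(d,s)$. A homotopy of the partial drift on $X$ to a map that misses a point would lift to such a homotopy of $R$. The proof of Theorem 2.1 excludes this.

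If the state dimension were less than $\dim V(d,s)$, the nerve construction above and cellular approximation would give just such a homotopy. ∎

A quasi-Newton method carries a reduced Hessian approximation from one null space to the next. Even without using a basis, it cannot preserve the eigenvalues and also control the eigenvectors.

**Corollary 3.3.** *Let $d\ge2$, $t\ge d-1$ and $L\ge2\pi$. Let $H(\gamma)$ be a symmetric operator on the null space of $\gamma(1)^T$ that depends continuously on $\gamma\in\mathcal P_L$ and has fixed eigenvalues, counted with multiplicity. Then every symmetric operator on the null space of $\bar A^T$ with these eigenvalues equals $H(\gamma)$ for some $\gamma\in\mathcal C_{2\pi}$.*

**Proof.** The eigenspaces form vector bundles over $\mathcal P_L$, which are trivial. Hence $H(\gamma)=z(\gamma)Dz(\gamma)^T$ for a method $z$ and a fixed diagonal matrix $D$. By Theorem 2.1(a), the operator $\bar ZRDR^T\bar Z^T$ occurs for every $R\in SO(d)$. Since $D$ commutes with a diagonal reflection, it occurs for every $R\in O(d)$. ∎

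Byrd and Schnabel make their algorithm independent of the basis by the shift

$$M\mapsto T_k^T(M-\beta I)T_k+\beta I,\qquad T_k=Z_k^TZ_{k+1}.$$

This does not preserve eigenvalues, but for small steps it drifts in the same way. Fix $\beta$, omit the secant updates, and take $N\ge7$ equal steps along $\gamma\in\mathcal C_{2\pi}$. Since the choice of bases is immaterial, we may generate them by (2.6). Then $T_k=(Z_k^TP(A_{k+1})Z_k)^{1/2}$, and

$$\|I-T_k\|\le\|A_{k+1}^TZ_k\|^2\le(2\pi/N)^2 .$$

It follows that $\|M_N-M_0\|\le8\pi^2\|M_0-\beta I\|/N$. When $t\ge d-1$, the basis $Z_N=\bar ZR$ occurs for every $R\in SO(d)$. So the returned approximation $Z_NM_NZ_N^T$ comes within this error of every rotation of the initial one.

These are worst case statements about continuous rules. They do not assert that the iterates of a given optimization algorithm follow the paths (2.2), and they do not apply to rules that switch discontinuously between formulas.
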